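# Benign Memorization without Augmentation in ReLU Networks for Gaussian Cluster Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained by gradient descent (GD) can fit labels that are independent of their inputs. Whether they can learn the true classes in doing so, with no data augmentation to supervise them, has been open. We prove that they can, and that in a standard model random labels are nearly as useful as correct ones. We train both layers of a two-layer ReLU network on $n$ points from a high-dimensional mixture of $k$ Gaussians, labeled by coin flips. The network fits every label after one step. After logarithmically many more steps, its first layer separates the hidden classes, and nearest-neighbor classification from one true example per class has vanishing error. For fixed $k$, the required $n$ is within a polylogarithmic factor of the number of *correctly labeled* examples that any algorithm needs to beat chance. In contrast, the first layer of every global maximum-margin network for the same data is useless for classification. The proof shows that changes in the activation pattern amplify a small initial imbalance between the clusters geometrically.

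## 1 Introduction

Random labels are the standard example of training data from which there is nothing to learn. Networks fit them anyway [ZBH+17], and this is usually described as memorization without learning. Two experimental findings complicate that description:

- **Positive transfer:** Pre-training on random labels can help later training on real labels [PAP+18, MAT+20].
- **Benign memorization:** A network that fits random labels can have an embedding in which nearest-neighbor classification of the true classes works far better than at initialization [ABNH23].

Benign memorization was observed only under data augmentation, which supervises the network by telling it which inputs belong together. Anagnostidis et al. [ABNH23] attribute it to correlated augmentations that push the sample size beyond the model's capacity. Without augmentation, Maennel et al. [MAT+20] proved that the covariance of the first-layer weights inherits the eigenspaces of a Gaussian input distribution. They left the eigenvalues open, and their conclusion also holds for an untrained network. It has thus remained unclear whether fitting random labels alone can provably teach a network the true classes, and how much data this would take.

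We answer both questions for a balanced mixture of $k$ spherical Gaussians in $\mathbb R^p$ whose means are at squared distance $2\Delta$. Take $k$ fixed and $p^{1/3}\ll\Delta\ll p^{1/2}$. Then a few labeled examples on their own give only chance accuracy. We prove three results.

(i) **Benign memorization.** With $n=(p/\Delta^2)\operatorname{polylog}(p)$ randomly labeled points, GD fits all labels from the first step on. After $O(\log p)$ steps, one true example per class suffices for nearly perfect classification in the first-layer embedding. This remains true while the training loss is driven to any inverse polynomial.

(ii) **Near-optimality.** No algorithm beats chance by a constant with $o(p/\Delta^2)$ examples, even if they are correctly labeled.

(iii) **Failure of margin maximization.** Every classifier built on the first layer of a global maximum-margin network is asymptotically at chance.

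To our knowledge, this is the first guarantee that GD on random labels learns a representation of the true classes. It also shows that benign memorization needs neither augmentation nor a shortage of capacity.

Our starting point is an idea of Xu, Wang, Frei, Vardi and Hu [XWF+23], developed to prove grokking on XOR data. On nearly orthogonal inputs, a neuron keeps the active samples whose label matches its sign and expels the others. A chance imbalance of order $\sqrt n$ in its initial activations then decides which cluster it captures. We observe that this mechanism does not need informative labels.

Their analysis requires $\Delta^2\gtrsim n^{1.02}p$, so that a whole cluster is captured in one step. We work at $\Delta^2\approx p/n$, where individual early activations are decided almost entirely by noise. Our main technical step shows that the imbalance survives this noise and is multiplied every two steps.

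### 1.1 Additional Related Work

**Training on random labels.** Liu et al. [LEGL26] prove, for a quadratic neuron, that a random-label phase accelerates later training by growing the output weight. In their analysis the features are learned afterwards, from true labels. Yu and Guth [YG26] study transfer between memorization tasks experimentally.

**Nearly orthogonal data.** Bounds on ratios of loss derivatives go back to [CL21, FCB22], and persistence of ReLU activations is also used in [KCG23]. Lemma 4.3 adapts these arguments and those of [XWF+23].

**Margin maximization.** Homogeneous networks approach stationary points of the margin problem [LL20], and under suitable assumptions infinitely wide ones approach global solutions [CB20]. Glasgow et al. [GWWM23] show that maximum-margin networks can fail on supervised XOR data with weak signal.

**Clustering.** The threshold $n\asymp p/\Delta^2$ is known for two-component mixtures, where it is attained by methods that delete the diagonal of the Gram matrix [Nda22]. In our analysis the ReLU performs this deletion, because a sample that has never been active is absent from the weight vector. Revealing samples only when they activate is a device from bootstrap percolation [JŁTV12].

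## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator, and $\mathcal N(\mu,\Sigma)$ for a Gaussian law. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $O(x)$ stands for a quantity of absolute value at most a universal constant times $x$, and $\Omega(x)$ for one that is at least a positive universal constant times $x$.

### 2.2 Data Generation Setting

Let $k\ge2$, and let $\mu_1,\dots,\mu_k\in\mathbb R^p$ satisfy
$$\langle\mu_c,\mu_{c'}\rangle=\Delta\big(\mathbb I(c=c')-1/k\big).$$
These means are equidistant and sum to zero. For $k=2$ they are $\pm\mu$ for an arbitrary nonzero $\mu$.

**Definition 2.1 (Randomly labeled cluster data).** For $i\in[n]$, independently draw a class $z_i\sim\mathrm{Unif}[k]$, noise $\xi_i\sim\mathcal N(0,I_p)$, and a label $y_i\sim\mathrm{Unif}\{\pm1\}$. Set $x_i=\mu_{z_i}+\xi_i$. The network sees only the pairs $(x_i,y_i)$.

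### 2.3 Neural Network, Loss Function, and Training Procedure

For even $m$, $W=[w_1,\dots,w_m]$ and $\phi(u)=\max\{u,0\}$, let
$$f(x)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \widehat{\mathcal L}=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i)}\big).$$
We draw $w_j^{(0)}\sim\mathcal N(0,\omega^2I_p)$ independently and set $a_j^{(0)}=b_j/\sqrt m$. Half of the neurons are *positive* ($b_j=1$) and half are *negative* ($b_j=-1$). All parameters follow GD on $\widehat{\mathcal L}$ with step size $\alpha$ and the convention $\phi'(0)=0$.

We evaluate the embeddings $\psi_{\rm lin}(x)=W^\top x$ and $\psi_{\rm relu}(x)=\phi(W^\top x)$. Draw one fresh example from each class and one fresh test point from the mixture. The *one-shot error* $\mathrm{Err}(\psi)$ is the probability that the example nearest to the test point under $\psi$ has the wrong class. We also use
$$\mathrm{Sep}(\psi)=\min_{c\ne c'}\frac{\|\psi(\mu_c)-\psi(\mu_{c'})\|^2}{\|W\|_F^2}.$$
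The denominator is the within-class variance of $\psi_{\rm lin}$.

## 3 Main Results

Fix a failure probability $\delta\in(0,1/2]$ and an integer training horizon $\bar T\ge1$. Put
$$L=\log(mp\bar T/\delta),\qquad \Gamma=kL/\delta .$$
For a sufficiently large universal constant $C$, we assume:

- **(A1)** The sample size satisfies $n\ge\Gamma^Cp/\Delta^2$.
- **(A2)** The dimension satisfies $p\ge\max\{n^3,\Delta^2\}$.
- **(A3)** The width satisfies $m\ge(k/\delta)^C\log n$.
- **(A4)** The step size satisfies $0<\alpha\le1/(mp^2)$.
- **(A5)** The initialization scale satisfies $0<\omega\le\alpha/(mp)^{3/2}$.

Assumption (A1) is the statistical threshold up to the factor $\Gamma^C$. Assumption (A2) makes the inputs nearly orthogonal and places us in the weak-signal regime. Assumption (A3) provides enough neurons with a useful initial imbalance. By (A4) the loss derivatives change slowly, and by (A5) the first step dominates the initialization.

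For example, fix $k$ and $\delta$, and let $\Delta=p^\theta$ with $\theta\in(1/3,1/2)$. The assumptions then hold with $n=p^{1-2\theta}\operatorname{polylog}(p)$, width $O(\log p)$, inverse-polynomial $\alpha$ and $\omega$, and any polynomial $\bar T$.

**Theorem 3.1.** *Under (A1)–(A5), the following hold with probability at least $1-\delta$.*

- *For $1\le t\le\bar T$, the network fits every random label:*
$$y_if^{(t)}(x_i)>0\ \text{ for all } i,\qquad \widehat{\mathcal L}^{(t)}=O\Big(\frac1{1+\alpha pt/n}\Big).$$
- *At $t=1$, both embeddings have $\mathrm{Sep}=O(L\Delta^2/p)$.*
- *For $CkL\le t\le\bar T$, the first layer separates the hidden classes:*
$$\mathrm{Sep}(\psi^{(t)}_{\rm lin})\ge\frac{n\Delta^2}{\Gamma^{C/2}p},\qquad \mathrm{Err}(\psi^{(t)}_{\rm lin})\le\exp\Big(-\Omega\Big(\frac{n\Delta^2}{\Gamma^{C/2}p}\Big)\Big)\le\frac1p .$$
*The same bounds hold for $\psi^{(t)}_{\rm relu}$ if in addition $k=2$ or $t\le n/(Ck\alpha p)$.*

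So the separation grows by a factor of nearly $n$ after the labels have been memorized. This also gives a lower bound on the eigenvalue amplification that [MAT+20] ask about. Along $\mu_c-\mu_{c'}$, the input variance is $1+\Delta/k$. The second moment of the weights in that direction exceeds its average over all directions by a factor of at least $n\Delta/(2\Gamma^{C/2})$.

At initialization, the weights span a uniformly random subspace. By Lemma A.3, any classifier built on them has expected accuracy at most $1/k+O(\sqrt{m\Delta/p})$. In the example above, memorization is therefore benign in the sense of [ABNH23].

The sample size cannot be improved by much. The next bound is of a standard type (compare [Nda22]), and we include a proof for our model.

**Theorem 3.2.** *Let $\Delta\ge1$ and $p\ge2k+2$, and apply a uniformly random orthogonal transformation to the means. Any algorithm given $n'\ge1$ correctly labeled examples $(x_i,z_i)$ has expected test accuracy at most $1/k+2\Delta\sqrt{n'/p}$.*

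Finally, global margin maximization does not account for what GD learns.

**Theorem 3.3.** *Under (A1)–(A5), the following holds with probability at least $1-\delta$. Let $(a,W)$ minimize $\|a\|^2+\|W\|_F^2$ subject to $y_if(x_i)\ge1$ for all $i$. Then every classifier that depends on a test point only through $W^\top x$ has accuracy at most $1/k+O(\Delta\sqrt{L/p})$.*

## 4 Proof Sketch

A *cell* is a set $I_{c,\pm}=\{i:z_i=c,\ y_i=\pm1\}$. Its expected size is $N=n/(2k)$. With $C_1\ge1$ a universal constant, define
$$\ell=\log\frac{512k^3}{\delta},\quad D=\sqrt{N\ell},\quad \lambda=\frac{\Delta N}{\sqrt{np}},\quad \epsilon=C_1\sqrt{\frac Ln},\quad \beta=\frac{\alpha p}{2n},$$
and let $t_0=\lceil L\rceil+5$ and $T=\lceil CkL\rceil$. Hidden constants never depend on $C$, which is chosen last. The assumptions give
$$n\ge\Gamma^C,\quad \Delta\ge\Gamma^{C/2}n,\quad \lambda\ge\Gamma^{C/2-1},\quad L\ge C,\quad T\le\Gamma^2,\quad \beta\le\frac1{2mnp}.$$
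In particular, $N$, $\lambda$, $\Delta/n$ and $1/\epsilon$ exceed any fixed power of $\Gamma$. We use this throughout.

Rescale the parameters as $v_j=(2n\sqrt m/\alpha)w_j$ and $\gamma_j=\sqrt m\,b_ja_j$. Let
$$u_{ij}=\langle v_j,x_i\rangle/p,\qquad \sigma_{ij}=b_jy_i,\qquad M_i=y_if(x_i),\qquad g_i=2/(1+e^{M_i}).$$
Sample $i$ *activates* neuron $j$ if $u_{ij}>0$. In these units, GD reads
$$v_j^{(t)}=v_j^{(0)}+\sum_i\sigma_{ij}A_{ij}^{(t)}x_i,\qquad A_{ij}^{(t)}=\sum_{s<t}\gamma_j^{(s)}g_i^{(s)}\,\mathbb I(u_{ij}^{(s)}>0),\tag{1}$$
$$\gamma_j^{(t+1)}-\gamma_j^{(t)}=\frac{\beta^2}p\sum_ig_i^{(t)}\sigma_{ij}\phi(u_{ij}^{(t)}),\qquad M_i=\frac\beta m\sum_j\gamma_j\sigma_{ij}\phi(u_{ij}).\tag{2}$$
Sums over times $s$ start at zero unless indicated. Every lemma below is proved in the appendix.

### 4.1 Properties of the Training Data and Random Initialization

**Lemma 4.1.** *With probability at least $1-\delta/2$, the following hold for all indices.*

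- *(B1) $|\langle x_i,x_l\rangle/p-\mathbb I(i=l)|\le\epsilon/n$.*
- *(B2) $|\langle\xi_i,\mu_c\rangle|\le\Delta\sqrt N/n$.*
- *(B3) The matrix $H_{il}=y_l\langle\xi_i,x_l\rangle\mathbb I(i\ne l)$ has $\|H\|=O(\sqrt{np})$.*
- *(B4) Every cell has size within $2D$ of $N$.*
- *(C1) $\|v_j^{(0)}\|\le4/(mn^2)$. The unit vector $\hat v_j$ along $v_j^{(0)}$ satisfies $|\langle\hat v_j,x_i\rangle|\le\epsilon\sqrt p/n$ and $|\langle\hat v_j,\mu_c\rangle|\le1/\sqrt n$.*
- *(C2) Each sample $i$ initially activates at least $m/8$ neurons with $\sigma_{ij}=1$.*
- *(C3) $\sum_i\mathbb I(u_{ij}^{(0)}>0)\,y_i\langle x_i,\mu_c\rangle=O(\Delta\sqrt{nL})$.*

*Given any classes and labels, (B1) fails with probability at most $e^{-2L}$.*

To each positive neuron, whose index we suppress, we attach an *idealized trajectory*. Set $\tilde v^{(0)}=v^{(0)}$. Let $\tau_i$ be the first time at which $\langle\tilde v^{(t)},x_i\rangle>0$, and for $t\ge1$ let
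$$\tilde v^{(t)}=\sum_{y_i=1}(t-\tau_i)_+\,x_i-\sum_{y_i=-1}\mathbb I(\tau_i<t)\,x_i .\tag{3}$$
Once activated, a positive sample is added at every step, and a negative sample is subtracted once. Define
$$R_{c,\pm}(s)=|\{i\in I_{c,\pm}:\tau_i>s\}|,\qquad d_{c,\pm}=N/2-R_{c,\pm}(0),$$
$$q_c(s)=\mathbb P_\xi\big(\langle\tilde v^{(r)},\mu_c+\xi\rangle\le0\text{ for }0\le r\le s\big).$$
Here $\xi\sim\mathcal N(0,I_p)$ is fresh and the trajectory is held fixed.

Let $K\ge3$ be a universal constant, fixed in the proof of Lemma 4.5. Adapting a notion of [XWF+23], call the neuron *$(c,c')$-aligned* if
$$d_{c,+}\in[KD,2KD],\qquad -d_{c',+}\in[KD,2KD],$$
and $|d|\le3D$ for all other cells. Call it *regular* if
$$|R_{c,\pm}(s)-R_{c,\pm}(0)\,q_c(s)/q_c(0)|\le6D\quad\text{for all cells and all } s\le T.$$

**Lemma 4.2.** *There is $\rho\ge(\delta/k)^{O(1)}$ such that, with probability at least $1-\delta$, the conclusions of Lemma 4.1 hold together with the following.*

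- *(D1) For every positive neuron, every $i$, and $1\le t\le\min\{T,\tau_i\}$,*
$$|\langle\tilde v^{(t)},\xi_i\rangle|\le3\sqrt L\,\|\tilde v^{(t)}\|,\qquad|\langle\tilde v^{(t)},x_i\rangle|\ge\|\tilde v^{(t)}\|/(mn^{3/2}).$$
- *(D2) For every ordered pair $c\ne c'$, at least $\rho m$ positive neurons are $(c,c')$-aligned and regular.*

We call this event a *good run*. The rest of the argument is deterministic.

### 4.2 Proof Sketch for Theorem 3.1

#### 4.2.1 One-Step Memorization

Let $\Lambda_t=\sum_{s=0}^t(1+\beta s)^{-1}$. For $t\le\bar T$ we have $1\le\Lambda_t\le t+1$ and $\beta\Lambda_t\le2L$.

**Lemma 4.3.** *Under a good run, the following hold up to time $\bar T$.*

- *(E1) $1/200\le(1+\beta t)g_i^{(t)}\le200$ and $|\gamma_j^{(t)}-1|\le(\beta\Lambda_t)^2/n\le\epsilon$.*
- *(E2) $A_{ij}^{(t)}=O(\Lambda_t)$ and $u_{ij}^{(t)}=\sigma_{ij}A_{ij}^{(t)}+O(\epsilon\Lambda_t)$.*
- *(E3) If $\sigma_{ij}=1$ and $i$ activates $j$, then it does so at all later times.*
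- *(E4) If $\sigma_{ij}=-1$, then $A_{ij}^{(t)}=O(1+\epsilon\Lambda_t)$.*
- *(E5) $\gamma_j^{(t)}g_i^{(t)}=1+O(\beta(t+1))$.*

*The first claim of Theorem 3.1 also holds.*

#### 4.2.2 Multi-Step Amplification

For an aligned neuron, define the signal $h_c(t)=\langle\tilde v^{(t)},\mu_c\rangle/\sqrt{np}$, and note that $\sum_ch_c(t)=0$. The fraction of initially inactive class-$c$ samples that remain inactive through time $s$ is close to
$$\pi_c(s)=2\,\mathbb P_\xi\big(\langle\tilde v^{(0)},\xi\rangle\le0,\ \langle\tilde v^{(r)},\mu_c+\xi\rangle\le0\text{ for }1\le r\le s\big).$$
Such samples have been conditioned on many past inequalities. The next lemma shows that a polynomial fraction of them still lies near the activation threshold.

**Lemma 4.4.** *There is a universal $\kappa_0\in(0,1)$, independent of $K$, such that the following hold under a good run for every aligned neuron and $1\le t\le T$.*

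- *(F1) If $h_c\le1$ on $[t]$, then $\pi_c(t)\ge\kappa_0$.*
- *(F2) If $h_{c'}\le h_c$ on $[t]$, then $\pi_{c'}(t)\ge\pi_c(t)$. If also $h_c\le1/T$ on $[t-1]$ and $h_{c'}(t)\le0\le h_c(t)$, then*
$$\pi_{c'}(t)-\pi_c(t)\ge T^{-O(1)}\min\{h_c(t)-h_{c'}(t),\,1/T\}.$$

A gap in signal thus creates a gap in activations. The new positive and negative samples cancel for one step, after which only the positive ones keep contributing. So the gap returns two steps later, multiplied by $\lambda/T^{O(1)}$. By symmetry, we state the consequences for the pair $(1,2)$.

**Lemma 4.5.** *Under a good run, a regular $(1,2)$-aligned neuron has $\tau_i\le t_0$ for every sample of class 1. Moreover, $\pi_2(s)\ge\kappa_0$ and $\pi_2(s)\ge\pi_c(s)$ for all $c$ and all $s\le T$.*

We then transfer this to the actual neuron and extend it in time. Assume $\bar T\ge T$, since otherwise the third claim of Theorem 3.1 is empty. For a small universal $\kappa_1$, let $T_1=\min\{\bar T,\lfloor\kappa_1/(k\beta)\rfloor\}$. Then $T_1\ge T$.

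**Lemma 4.6.** *Under a good run, the actual trajectory of a regular $(1,2)$-aligned neuron has the following properties.*

- *(G1) All of $I_{1,+}$ is active for $t_0\le t\le\bar T$.*
- *(G2) At least $\kappa_0N/4$ samples of $I_{2,+}$ are inactive throughout $0\le t\le T_1$.*
- *(G3) For $T\le t\le T_1$, both $\langle v^{(t)},\mu_1\rangle$ and $-\langle v^{(t)},\mu_2\rangle$ are at least $\kappa_0t\Delta N/(10k)$.*

After $T_1$, the loss weights the samples unequally, and we no longer track individual neurons. Instead we compare a $(1,2)$-aligned neuron with a $(2,1)$-aligned one. By (G1), their difference along $\mu_1-\mu_2$ is nondecreasing up to negligible errors, while their norms grow only logarithmically. This gives the separation up to time $\bar T$.

## 5 Discussion

In the model studied here, GD extracts the true classes from random labels at nearly the sample size needed with correct labels. The information comes from the inputs. The labels only select which half of the sample each neuron retains, and the neuron then clusters that half.

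Several questions remain. Our ordering argument uses centered, balanced, equidistant Gaussian clusters, and it makes no prediction for deep networks on images, where unaugmented memorization can damage the embedding [ABNH23]. We have not optimized the condition $p\ge n^3$, the step size, or the dependence on $k$. For $k>2$, the late-time guarantee concerns the first layer before the ReLU, and the guarantee after the ReLU is proved only up to time $n/(Ck\alpha p)$. Finally, the horizon enters (A1) logarithmically, so we do not describe the limit $t\to\infty$ on a fixed dataset.

## A Appendix

Sections A.1 and A.2 establish the good run. Section A.3 analyzes the neurons, Sections A.4 and A.5 prove the theorems, and Section A.6 contains three auxiliary lemmas.

### A.1 Properties of the Training Data and Initial Weights

**Proof of Lemma 4.1.** Condition on the classes and labels. By Gaussian and Bernstein tail bounds, with probability at least $1-e^{-3L}$,
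$$\langle\xi_i,\xi_l\rangle=p\,\mathbb I(i=l)+O(\sqrt{pL}),\qquad\langle\xi_i,\mu_c\rangle=O(\sqrt{\Delta L})$$
for all indices. Then (A2) gives (B1), and $\Delta\ge\Gamma^{C/2}n$ gives (B2).

With probability at least $1-2e^{-n}$, the Gram matrix of the $\xi_i$ is within $O(\sqrt{np})$ of $pI$ in spectral norm [Ver18, Theorem 4.6.1]. Deleting the diagonal of the difference at most doubles its norm. The remaining part of $H$ has Frobenius norm $O(n\sqrt{\Delta L})=O(\sqrt{np})$. This gives (B3).

By Chernoff's bound, (B4) fails with probability at most $4ke^{-\ell}$.

For fixed $x$, we have $\langle\hat v_j,x\rangle=O(\|x\|\sqrt{L/p})$ and $\|w_j^{(0)}\|\le2\omega\sqrt p$, except with probability $e^{-5L}$. A union bound with (A2) and (A5) gives (C1). By Hoeffding's inequality, (C2) fails with probability at most $ne^{-m/16}$.

For (C3), condition instead on the inputs and the initialization. The labels are independent signs, and $|\langle x_i,\mu_c\rangle|\le2\Delta$ by (B2). Hoeffding's inequality gives (C3) except with probability $e^{-3L}$. The failure probabilities sum to at most $\delta/2$. ∎

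We will often use a consequence of (B1): for any coefficient vector $\theta\in\mathbb R^n$,
$$(1-\epsilon)p\|\theta\|^2\le\Big\|\sum_i\theta_ix_i\Big\|^2\le(1+\epsilon)p\|\theta\|^2.\tag{4}$$

### A.2 Properties of the Activation Patterns

**Proof of Lemma 4.2.** Condition on classes and labels satisfying (B4).

*Condition (D1).* If $t\le\tau_i$, then $\tilde v^{(t)}$ equals the idealized trajectory computed without sample $i$. That trajectory is independent of $\xi_i$. Gaussian tail and density bounds show that (D1) fails with probability at most
$$mnT\big(2e^{-9L/2}+1/(mn^{3/2})\big)\le2T/\sqrt n .$$

*Alignment.* Fix $c\ne c'$. Let $\rho_0$ be the probability of $(c,c')$-alignment when the initial activations are independent fair coins. Each count $R(0)$ is then binomial, with mean within $D$ of $N/2$. By Hoeffding's inequality, the $2k-2$ ordinary cells meet their conditions with probability at least $1/2$.

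For each of the two special cells, the standardized target interval has length at least one and lies within $O(K\sqrt\ell)$ of zero. By the Berry–Esseen theorem, its probability is at least $e^{-O(\ell)}-O(N^{-1/2})$. Hence $\rho_0\ge(\delta/k)^{O(1)}$.

Given inputs satisfying (B1), the true initial activations are the signs of a centered Gaussian vector with covariance $\Sigma$, where $\|\Sigma-I\|_F\le\epsilon$. Its Kullback–Leibler divergence from $\mathcal N(0,I)$ is at most $\epsilon^2/2$. By Pinsker's inequality, the alignment probability is within $\epsilon\le\rho_0/2$ of $\rho_0$.

Given such inputs, the neurons are independent. So at least $m\rho_0/8$ of them are aligned, except with probability $e^{-m\rho_0/32}$. Averaging over the inputs, a given neuron is aligned with probability at most $\rho_0+\epsilon+e^{-2L}\le2\rho_0$.

*Regularity.* Fix one neuron, and do not condition on (B1). Let $\mathcal F_s$ reveal $v^{(0)}$ and the triples $(i,\tau_i,x_i)$ with $\tau_i<s$. By (3), it determines $\tilde v^{(0)},\dots,\tilde v^{(s)}$.

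Given the revealed values, the only constraint on an unrevealed $\xi_i$ is that $\langle\tilde v^{(r)},\mu_{z_i}+\xi_i\rangle\le0$ for $r<s$. The unrevealed noises are therefore independent Gaussians, each conditioned on its own constraint. Thus, in a cell of class $c$ and for $s\ge1$,
$$R(s)\mid\mathcal F_s\ \sim\ \mathrm{Bin}(R(s-1),\theta_s),\qquad\theta_s=q_c(s)/q_c(s-1),$$
with the convention $0/0=0$.

Let $J_s=R(0)-R(s)$ and $B_s=\sum_{r=1}^s(1-\theta_r)R(r-1)$, and note that $J_s\le2N$. For $\eta=\sqrt{\ell/(2N)}\le1/2$, both processes $(1\pm\eta)^{J_s}e^{\mp\eta B_s}$ are nonnegative supermartingales started at one. Given $\mathcal F_1$, both stay below $e^\ell$ except with probability $2e^{-\ell}$. Since $\log(1\pm\eta)\ge\pm\eta-\eta^2$, we then have
$$|J_s-B_s|\le\ell/\eta+2N\eta\le3D\quad\text{for all } s.$$

The variables $e_r=R(r)-\theta_rR(r-1)$ have partial sums $B_s-J_s$, and
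$$R(s)-R(0)\frac{q_c(s)}{q_c(0)}=\sum_{r=1}^se_r\prod_{r<r'\le s}\theta_{r'} .$$
The weights are nondecreasing in $r$ and lie in $[0,1]$. Summation by parts bounds the right side by $6D$ in absolute value. So, given $\mathcal F_1$, the neuron is irregular with probability at most $4ke^{-\ell}$.

*Condition (D2).* Alignment is $\mathcal F_1$-measurable. The expected number of aligned but irregular neurons is therefore at most $4km\rho_0e^{-\ell}$. By Markov's inequality, there are fewer than $m\rho_0/16$ of them except with probability $64ke^{-\ell}$. This leaves at least $m\rho_0/16$ aligned regular neurons.

After a union bound over pairs, the failure probability beyond that of Lemma 4.1 is at most
$$2T/\sqrt n+64k^3e^{-\ell}+k^2\exp\big(-m(\delta/k)^{O(1)}\big)\le\delta/2.\qquad∎$$

### A.3 Trajectory Analysis of the Neurons

#### A.3.1 Proof of Lemma 4.3

Suppose (E1) holds at all times before $t$. Then (1), (B1) and (C1) give (E2) through time $t$. By (2),
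$$|\gamma_j^{(t)}-1|=O(n\beta^2\Lambda_t^2/p)\le(\beta\Lambda_t)^2/n.$$
If $\sigma_{ij}=1$ and $u_{ij}^{(s)}>0$ for some $s<t$, then
$$u_{ij}^{(s+1)}-u_{ij}^{(s)}\ge\gamma_j^{(s)}\big(g_i^{(s)}-\epsilon\max_lg_l^{(s)}\big)>0.$$
So (E3) holds through time $t$.

Let $\bar M_i=(\beta/m)\sum_{j:\sigma_{ij}=1}A_{ij}$, which is nonnegative. By (2) and (E2), for $s\le t$,
$$|M_i^{(s)}-\bar M_i^{(s)}|=O(\epsilon\beta\Lambda_s)\le1.\tag{5}$$
Hence $\frac12e^{-\bar M_i}\le g_i\le6e^{-\bar M_i}$ at these times.

By (C2) and (E3), each step before $t$ increases $\bar M_i$ by an amount between $\beta g_i/16$ and $\beta g_i$. It therefore increases $e^{\bar M_i}$ by an amount between $\beta/32$ and $12\beta$. Thus
$$(1+\beta t)/32\le e^{\bar M_i^{(t)}}\le12(1+\beta t),$$
and $1/24\le(1+\beta t)g_i^{(t)}\le192$. This completes the induction.

If $\sigma_{ij}=-1$, then (E2) shows that $A_{ij}$ can increase only while it is $O(\epsilon\Lambda_t)$. Each increase is $O(1)$, which gives (E4). Condition (E5) follows from $|g_i-1|\le|M_i|=O(\beta\Lambda_t)$ and (E1).

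Finally, for $t\ge1$ we have $\bar M_i^{(t)}=\Omega(\beta\Lambda_t)$, so (5) gives $M_i^{(t)}>0$. The loss on sample $i$ is at most $e^{-M_i^{(t)}}=O(1/(1+\beta t))$. ∎

#### A.3.2 Proof of Lemma 4.4

The first assertion of (F2) is an inclusion of events.

For $s<t$, let $\zeta_s^\pm$ be the sum of the $n_s^\pm$ inputs with label $\pm1$ and $\tau_i=s$. Alignment and (B4) give $n_0^\pm\ge n/5$. For fresh $\xi$, set
$$Z=\langle\hat v,\xi\rangle,\qquad X_s=\langle\zeta_s^+,\xi\rangle/\sqrt{np},\qquad Y_s=\langle\zeta_s^-,\xi\rangle/\sqrt{np}.$$
By (3),
$$U(r):=\langle\tilde v^{(r)},\xi\rangle/\sqrt{np}=\sum_{s<r}\big[(r-s)X_s-Y_s\big].$$

Consider $\hat v$ and the vectors $\zeta_s^\pm/\sqrt{pn_s^\pm}$, omitting empty groups. They are built from disjoint sets of vectors, so by (B1) and (C1) their Gram matrix $\Sigma$ has spectrum in $[1-2\epsilon,1+2\epsilon]$. Its dimension is at most $2T+1$. The density of $\mathcal N(0,\Sigma)$ is thus everywhere at least
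$$\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^{T+1}\ge\frac12$$
times the density of $\mathcal N(0,(1-2\epsilon)I)$.

When bounding a probability from below, we may therefore take $Z$ and all $X_s,Y_s$ independent, at the cost of a factor of two. The variances of $X_s$ and $Y_s$ become $(1-2\epsilon)n_s^\pm/n$. These satisfy the hypotheses of Lemma A.1, and part (a) of that lemma gives (F1).

For (F2), let $\mathcal J=(-h_c(t),-h_{c'}(t)]\cap[-1/T,1/T]$. Its length is at least $\min\{h_c(t)-h_{c'}(t),1/T\}$. The event
$$\{Z\le0,\quad U(r)\le-1/T\text{ for }1\le r<t,\quad U(t)\in\mathcal J\}$$
is counted by $\pi_{c'}(t)$ and not by $\pi_c(t)$. Part (b) of Lemma A.1 completes the proof. ∎

#### A.3.3 Proof of Lemma 4.5

The events defining $q_c(s)$ and $\pi_c(s)/2$ differ only in the threshold at time zero. By (C1), their probabilities differ by at most $0.4/\sqrt n$. Since $\pi_c(0)=1$, it follows that $|q_c(s)/q_c(0)-\pi_c(s)|\le2/\sqrt n$. Regularity then gives
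$$R_{c,\pm}(s)=(N/2-d_{c,\pm})\pi_c(s)+O(D).\tag{6}$$

The total coefficient of class $c$ in (3) is
$$S_c(t)=\sum_{s<t}\big(|I_{c,+}|-R_{c,+}(s)\big)-\big(|I_{c,-}|-R_{c,-}(t-1)\big).$$
Substitute (6), and use (B4) and $|d_{c,-}|\le3D$. The two terms $\frac N2\pi_c(t-1)$ cancel, leaving
$$S_c(t)=(t-1)N-\frac N2\sum_{s\le t-2}\pi_c(s)+d_{c,+}\sum_{s<t}\pi_c(s)+O(tD).$$
By (B2), $\langle\tilde v^{(t)},\mu_c-\mu_{c'}\rangle=\Delta\big(S_c(t)-S_{c'}(t)+O(t\sqrt N)\big)$. Therefore, for $1\le t\le T$,
$$\frac N\lambda\big(h_c(t)-h_{c'}(t)\big)=\frac N2\sum_{s\le t-2}\big(\pi_{c'}(s)-\pi_c(s)\big)+\sum_{s<t}\big(d_{c,+}\pi_c(s)-d_{c',+}\pi_{c'}(s)\big)+O(tD).\tag{7}$$
The constant in the last term, say $C_2$, does not depend on $K$. Fix $K=3(C_2+4)/\kappa_0$.

*Step 1: class 2 always has the smallest signal.* Suppose this holds on $[t-1]$. Since the signals sum to zero, $h_2\le0$ there. Lemma 4.4 gives $\pi_2(s)\ge\kappa_0$ and $\pi_2(s)\ge\pi_c(s)$ for $s<t$. For $c\ne2$ we have $d_{c,+}\ge-3D$, while $d_{2,+}\le-KD$. So (7) gives
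$$\frac N\lambda\big(h_c(t)-h_2(t)\big)\ge\frac N2\sum_{s\le t-2}\big(\pi_2(s)-\pi_c(s)\big)+tD>0.\tag{8}$$
By induction this holds for all $t\le T$, which proves the claims about $\pi_2$.

*Step 2: class 1 has the largest signal until saturation.* Let $G=h_1-h_2$. Let $t^*$ be the first $t\in[T]$ with $G(t)\ge1/T$, or infinity if there is none. Before $t^*$ we have $h_1\le G<1/T$, so $\pi_1\ge\kappa_0$ by (F1). For $t\le\min\{t^*+2,T\}$, it follows that
$$\sum_{s<t}\pi_1(s)\ge\kappa_0\min\{t,t^*\}\ge\kappa_0t/3.$$
If $h_1$ is largest on $[t-1]$, then $\pi_c(s)\ge\pi_1(s)$ for $s<t$. Also $d_{c,+}\le3D$ for $c\ne1$. So (7) gives
$$\frac N\lambda\big(h_1(t)-h_c(t)\big)\ge(\kappa_0K/3-3-C_2)\,tD>0.$$
By induction, $h_1$ is largest throughout this range. In particular, $h_1(t)\ge G(t)/k$ there.

*Step 3: the gap grows geometrically.* For $1\le t\le\min\{t^*,T-2\}$, the hypotheses of (F2) hold with $(c,c')=(1,2)$. Together with (8), this gives
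$$G(t+2)\ge\frac\lambda2\big(\pi_2(t)-\pi_1(t)\big)\ge\sqrt\lambda\,\min\{G(t),1/T\}.$$
Moreover, (8) gives $G(1)\ge N^{-1/2}$. Let $r=\lceil\frac12\log N\rceil$. If $t^*>2r+1$, then $G(2r+1)\ge e^rN^{-1/2}\ge1$, a contradiction. Hence $t^*+2\le t_0$, and
$$h_1(t^*+2)\ge\sqrt\lambda/(kT).$$

Consider a sample of class 1 with $\tau_i\ge t^*+2$. By (D1) and (4),
$$|\langle\tilde v^{(t^*+2)},\xi_i\rangle|/\sqrt{np}\le6T\sqrt L<h_1(t^*+2).$$
It therefore activates at time $t^*+2$. ∎

#### A.3.4 Proof of Lemma 4.6

*Coupling up to time $T$.* We claim that for $t\le T$ the actual active set is
$$\{i:y_i=1,\ \tau_i\le t\}\cup\{i:y_i=-1,\ \tau_i=t\}.$$
This is clear at $t=0$. Suppose it holds before time $t\ge1$. Then (E5), (C1) and (4) give
$$\|v^{(t)}-\tilde v^{(t)}\|\le\|v^{(0)}\|+O(\beta T^2\sqrt{np})=O\big(T^2/(mn^2)\big).$$
At least $n/5$ coefficients in (3) have magnitude at least one, so $\|\tilde v^{(t)}\|\ge\sqrt{np}/3$. There are three cases.

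- If $\tau_i\ge t$, then (D1) gives $|\langle\tilde v^{(t)},x_i\rangle|\ge\sqrt p/(3mn)$. This exceeds $\|v^{(t)}-\tilde v^{(t)}\|\|x_i\|$, so the actual and idealized signs agree.
- If $\tau_i<t$ and $y_i=1$, the sample is active by (E3).
- If $\tau_i<t$ and $y_i=-1$, then $A_i^{(t)}\ge1/2$. By (E2), $u_i^{(t)}\le-1/2+O(\epsilon T)<0$.

This proves the claim. Lemma 4.5 and (E3) now give (G1).

*The signal up to time $T_1$.* Let $P_c(s)$ be the number of active samples in $I_{c,+}$ at time $s$, and let $\bar P$ be the average of the $P_c$. These counts are nondecreasing. By (6), $P_c(s)=N-\frac N2\pi_c(s)+O(D)$ for $s\le T$.

For $t_0\le s\le T$, Lemma 4.5 therefore gives $P_c-P_2\ge-O(D)$ for all $c$, and $P_1-P_2\ge\kappa_0N/2-O(D)$. Hence
$$\bar P(s)-P_2(s)\ge\kappa_0N/(3k)\qquad(t_0\le s\le T).\tag{9}$$

For $T\le t\le T_1$, combine (1), (B2), (E4) and (E5), and note that $\sum_i|\mathbb I(z_i=c)-1/k|=O(N)$. This gives
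$$\frac{\langle v^{(t)},\mu_c\rangle}\Delta=\sum_{s=t_0}^{t-1}\big(P_c(s)-\bar P(s)\big)+O\Big(NL+\frac{\kappa_1tN}k+\epsilon tN+t\sqrt N\Big).\tag{10}$$
Choose $\kappa_1$ small and then $C$ large. Since $t\ge CkL$, the error is then at most $\kappa_0tN/(100k)$.

*Few further samples of class 2 activate.* We show by induction that
$$P_2(t)\le P_2(T)+\kappa_0N/(6k)\qquad(T\le t\le T_1).\tag{11}$$
If (11) holds before $t$, then (9) and monotonicity give $\bar P(s)-P_2(s)\ge\kappa_0N/(6k)$ for $t_0\le s<t$. By (10),
$$\langle v^{(t')},\mu_2\rangle\le-\kappa_0t'\Delta N/(10k)\qquad(T\le t'\le t).\tag{12}$$

Suppose $i\in I_{2,+}$ first activates at $t'\in(T,t]$. Its coefficient $A_i^{(t')}$ is zero, so
$$0<\langle v^{(t')},x_i\rangle=\langle v^{(t')},\mu_2\rangle+\langle v^{(0)},\xi_i\rangle+(HA^{(t')})_i .$$
The middle term is $O(\sqrt p)$. Thus (12) forces $(HA^{(t')})_i=\Omega(t'\lambda\sqrt{np}/k)$.

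Apply Lemma A.2 with (B3), holding $A$ constant after time $T_1$. Since $\|A^{(2^r)}\|^2=O(4^rn)$, only $O(L^2k^2n/\lambda^2)$ indices meet this lower bound at some $t'\in(2^{r-1},2^r]$. There are $O(L)$ relevant values of $r$, and $O(L^3k^2n/\lambda^2)\le\kappa_0N/(6k)$. This proves (11).

At least $\kappa_0N/2-O(D)$ samples of $I_{2,+}$ are inactive at time $T$, so (11) gives (G2). Conditions (G1), (G2) and (B4) then give $P_1(s)-\bar P(s)\ge\kappa_0N/(6k)$ for $t_0\le s\le T_1$. Now (10) and (12) give (G3). ∎

### A.4 Proof of the Main Theorem

Assume a good run. The first claim is part of Lemma 4.3.

#### A.4.1 Separation after One Step

By (C3), (C1) and (E5), $\langle v_j^{(1)},\mu_c\rangle=O(\Delta\sqrt{nL})$. By (C2) and (4), $\sum_j\|v_j^{(1)}\|^2=\Omega(mnp)$. Since $\mathrm{Sep}$ is scale invariant and $\phi$ is 1-Lipschitz, the second claim follows.

#### A.4.2 Separation at Later Times

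Fix $T\le t\le\bar T$ and let $t'=\min\{t,T_1\}$. Then $t'\ge T$ and $\Lambda_t=O(kLt')$. By (E2) and (4),
$$\sum_j\|v_j^{(t)}\|^2=O(mnp\Lambda_t^2).\tag{13}$$

Let $j$ and $j'$ be regular neurons that are $(1,2)$-aligned and $(2,1)$-aligned, respectively. For $i\in I_{1,+}$, conditions (G1) and (E1) give
$$A_{ij}^{(t)}-A_{ij'}^{(t)}\ge\sum_{s=t_0}^{t-1}g_i^{(s)}\,\mathbb I(u_{ij'}^{(s)}\le0)-O(L+\epsilon\Lambda_t).$$
Every summand is nonnegative, and $g_i^{(s)}=\Omega(1)$ for $s\le T_1$. Applying (G2) to $j'$, we obtain
$$\sum_{i\in I_{1,+}}\big(A_{ij}^{(t)}-A_{ij'}^{(t)}\big)\ge\Omega(Nt')-O(NL+\epsilon N\Lambda_t)=\Omega(Nt').$$
The same holds for $I_{2,+}$ with $j$ and $j'$ exchanged.

By (1), (B2) and (E4), the quantity $\langle v_j^{(t)}-v_{j'}^{(t)},\mu_1-\mu_2\rangle/\Delta$ equals the total of these two sums, up to an error $O(N+\epsilon N\Lambda_t+\sqrt N\Lambda_t)$. Hence
$$\langle v_j^{(t)}-v_{j'}^{(t)},\mu_1-\mu_2\rangle=\Omega(\Delta Nt')=\Omega\big(\lambda\Lambda_t\sqrt{np}/(kL)\big).$$
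At least one of the two neurons has an inner product of this magnitude with $\mu_1-\mu_2$. By (D2), there are at least $\rho m$ disjoint such pairs. The same argument applies to any two classes, so (13) gives
$$\mathrm{Sep}(\psi_{\rm lin}^{(t)})=\Omega\Big(\frac{\rho\lambda^2}{k^2L^2}\Big)\ge\frac{n\Delta^2}{\Gamma^{C/2}p}.$$

If $k=2$, then $\mu_2=-\mu_1$ and $|\phi(u)-\phi(-u)|=|u|$. So $\mathrm{Sep}(\psi_{\rm relu})=\mathrm{Sep}(\psi_{\rm lin})/4$, and the same bound follows.

If $t\le n/(Ck\alpha p)$, then $t\le T_1$. By (G3), each regular $(c,c')$-aligned neuron has
$$\phi(\langle v_j^{(t)},\mu_c\rangle)-\phi(\langle v_j^{(t)},\mu_{c'}\rangle)=\Omega(t\Delta N/k).$$
Together with (D2) and (13), this again gives the bound for $\psi_{\rm relu}$.

#### A.4.3 One-Shot Error

Both embeddings satisfy $\|\psi(\mu_c+\xi)-\psi(\mu_c)\|\le\|W^\top\xi\|$. The nearest example therefore has the right class if each of the $k+1$ fresh noise vectors has
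$$\|W^\top\xi\|^2<\mathrm{Sep}(\psi)\|W\|_F^2/16.$$
The ratio $\|W^\top\xi\|^2/\|W\|_F^2$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality, its moment generating function at $1/4$ is at most $\sqrt2$. Thus
$$\mathrm{Err}(\psi)\le\sqrt2(k+1)e^{-\mathrm{Sep}(\psi)/64}.$$
Since $\mathrm{Sep}(\psi)\ge\Gamma^{C/2}$, the theorem follows. ∎

### A.5 Proofs of the Negative Results

#### A.5.1 Proof of Theorem 3.2

By Lemma A.3, it suffices to bound the total variation distance between the joint laws of the sample and the test point under two test classes $c\ne c'$.

Reveal all other means, which determines $\mu_c+\mu_{c'}$. The vector $\nu=(\mu_c-\mu_{c'})/2$ is then uniform on a sphere of radius $\sqrt{\Delta/2}$ in a known space of dimension $p-k+2$. The sample can be simulated from $n'$ observations of $\mathcal N(\nu,I)$, and hence from their sufficient statistic $Y=\sqrt{n'}\nu+\xi$. The test point reduces to $\pm\nu+\xi'$.

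Let $\eta=\langle\nu,Y\rangle/\|Y\|$. Given $Y$ and $\eta$, the component of $\nu$ orthogonal to $Y$ has a symmetric law. The two hypotheses then differ only along $Y$, where they are $\mathcal N(\pm\eta,1)$. Their distance is at most $\mathbb E|\eta|$.

Now $\langle\nu,Y\rangle=\sqrt{n'}\Delta/2+\langle\nu,\xi\rangle$. The squared norm of the part of $Y$ orthogonal to $\nu$ is an independent $\chi^2_{p-k+1}$ variable, whose reciprocal has mean $1/(p-k-1)$. Therefore
$$\mathbb E|\eta|\le\frac{\sqrt{n'}\Delta/2+\sqrt{\Delta/2}}{\sqrt{p-k-1}}\le2\Delta\sqrt{n'/p}.\qquad∎$$

#### A.5.2 Proof of Theorem 3.3

Assume a good run. Replace $x_i$ by $\bar x_i=x_i/\sqrt p$, which only rescales the minimizers.

*Two candidate directions.* For $b\in\{\pm1\}$, let $\nu_b$ have minimum norm subject to $\langle\nu_b,\bar x_i\rangle=1$ when $y_i=b$, and $\langle\nu_b,\bar x_i\rangle\le0$ when $y_i=-b$. The problem is feasible by (4). Its optimality conditions give
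$$\nu_b=\sum_{y_i=b}\theta_i\bar x_i-\sum_{y_i=-b}\theta_i'\bar x_i,\qquad\theta_i'\ge0,$$
where $\theta_i'>0$ only if $\langle\nu_b,\bar x_i\rangle=0$.

If $B$ is the largest coefficient magnitude, then (B1) gives $|\theta_i-1|\le\epsilon B$ and $\theta_i'\le\epsilon B$. Hence $B\le2$, and both errors are at most $2\epsilon$. Also, $r_b=\|\nu_b\|$ satisfies $r_b^2=\sum_{y_i=b}\theta_i\in[n/3,2n/3]$.

*A dual certificate.* For $S\subseteq\{i:y_i=b\}$, define $\nu_{b,S}$ by restricting the first sum to $S$. Adding an index $i$ to $S$ increases $\|\nu_{b,S}\|^2$ by at least $\theta_i((1-\epsilon)\theta_i-4\epsilon)>0$. So $\|\nu_{b,S}\|\le r_b$, with equality only for the full set.

Put $\vartheta_i=\theta_i/r_{y_i}$, and note that $\vartheta_i\ge\theta_i'/r_{-y_i}$. Given $w$, let $S$ be the set of samples with label $b$ that activate it. Then
$$b\sum_i\vartheta_iy_i\phi(\langle w,\bar x_i\rangle)\le\langle w,\nu_{b,S}\rangle/r_b\le\|w\|.$$
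For $w\ne0$, equality throughout requires $w$ to be a multiple of $\nu_b$. Every feasible network therefore satisfies
$$r_++r_-=\sum_i\vartheta_i\le\sum_i\vartheta_iy_if(\bar x_i)\le\sum_j|a_j|\|w_j\|\le\tfrac12\big(\|a\|^2+\|W\|_F^2\big).$$
The network $\phi(\langle\nu_+,\cdot\rangle)-\phi(\langle\nu_-,\cdot\rangle)$ with balanced layers attains this bound. So every neuron of every minimizer lies in $\mathcal V=\operatorname{span}\{\nu_+,\nu_-\}$.

*This plane carries little signal.* By (B2), (B4) and the coefficient bounds,
$$\sqrt p\,|\langle\nu_b,\mu_c\rangle|=O(\Delta D+\epsilon n\Delta)=O(\Delta\sqrt{nL}).$$
The coefficient vectors of $\nu_\pm$ are within $2\epsilon\sqrt n$ of the indicators of two disjoint sets of size at least $n/3$. By (4), the Gram matrix of $\nu_+,\nu_-$ has least eigenvalue $\Omega(n)$. The projection of each $\mu_c$ onto $\mathcal V$ thus has norm $O(\Delta\sqrt{L/p})$. Lemma A.3 completes the proof. ∎

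### A.6 Probability Lemmas

**Lemma A.1.** *Let $1\le t\le T$, and let $X_s,Y_s$ for $0\le s<t$ be independent centered Gaussians. Suppose their variances sum to at most one, and that $X_0$ and $Y_0$ have variance at least $1/6$. Let $U(r)=\sum_{s<r}[(r-s)X_s-Y_s]$.*

*(a) With probability $\Omega(1)$, $U(r)\le-1$ for all $r\in[t]$.*

*(b) For every interval $\mathcal J\subseteq[-1/T,1/T]$,*
$$\mathbb P\big(U(r)\le-1/T\text{ for }1\le r<t,\ U(t)\in\mathcal J\big)\ge(2t)^{-O(1)}|\mathcal J|.$$

*Proof.* (a) By Kolmogorov's inequality, with probability at least $3/4$, all partial sums of $X_1,X_2,\dots$ and of $Y_0,Y_1,\dots$ lie in $[-2,2]$. Then $U(r)\le r(X_0+2)$. The independent event $X_0\le-3$ has probability $\Omega(1)$.

(b) Let $B=\sqrt{2\log(72t^2)}$. Let $\mathcal E$ be the event that
$$\sum_{s=1}^rsX_s\ge-1\quad\text{and}\quad\sum_{s=r}^{t-1}Y_s\le\frac1t\qquad\text{for all }1\le r<t,$$
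and that $\sum_{s\ge1}Y_s$ and $\sum_{s\ge1}(1-s/t)X_s$ lie in $[-B,B]$.

The first two families of sums embed in independent Brownian motions, run for times at most $t^2$ and $1$. By the reflection principle, each family meets its constraints with probability at least $\mathbb P(|\mathcal N(0,1)|\le1/t)\ge1/(3t)$. The last two conditions fail with probability at most $4e^{-B^2/2}=1/(18t^2)$. Hence $\mathbb P(\mathcal E)\ge1/(18t^2)$.

The event $\mathcal E$ does not involve $X_0$ or $Y_0$. Require in addition that $Y_0\in[B+4,B+5]$, so that $\sum_{s\ge0}Y_s\in[4,2B+5]$. The condition $U(t)\in\mathcal J$ then confines $X_0$ to an interval of length $|\mathcal J|/t$ inside $[-3B-6,3B+6]$. The densities of $X_0$ and $Y_0$ are at least $(2t)^{-O(1)}$ on that range. So all these requirements hold with probability at least $(2t)^{-O(1)}|\mathcal J|$.

It remains to check the earlier times. For $1\le r<t$, direct expansion gives
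$$U(r)-\frac rtU(t)=-\Big(1-\frac rt\Big)\Big(\sum_{s\ge1}\chi_r(s)\,sX_s+\sum_{s\ge0}Y_s\Big)+\sum_{s=r}^{t-1}Y_s,$$
where $\chi_r(s)=\min\{1,\frac{r(t-s)}{s(t-r)}\}$. These weights are nonincreasing in $s$ and lie in $[0,1]$. Summation by parts therefore gives $\sum_{s\ge1}\chi_r(s)\,sX_s\ge-1$.

The right side of the display is thus at most $-3(1-r/t)+1/t\le-2/t$. Hence $U(r)\le1/T-2/t\le-1/T$. ∎

The next lemma is the classical Rademacher–Menshov argument, applied to a monotone path.

**Lemma A.2.** *If $0=A^{(0)}\le A^{(1)}\le\dots\le A^{(2^r)}$ coordinatewise, then every matrix $H$ satisfies*
$$\sum_i\max_{t\le2^r}(HA^{(t)})_i^2\le(r+1)^2\|H\|^2\|A^{(2^r)}\|^2.$$

*Proof.* Write $A^Q$ for the increment of $A$ over a dyadic interval $Q$. Each $A^{(t)}$ is a sum of at most $r+1$ such increments. By Cauchy–Schwarz, the left side is at most $(r+1)\sum_Q\|HA^Q\|^2$.

At each of the $r+1$ scales, the increments are nonnegative and sum to $A^{(2^r)}$. Their squared norms therefore sum to at most $\|A^{(2^r)}\|^2$. ∎

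**Lemma A.3.** *Suppose the class is uniform on $[k]$ and an observation has law $Q_c$ under class $c$. Every classifier has accuracy at most $1/k+\frac1k\sum_c\mathrm{TV}(Q_1,Q_c)$. If the observation is an orthogonal projection $\Pi x$ of $x\sim\mathcal N(\mu_c,I_p)$, then $\mathrm{TV}(Q_1,Q_c)\le\|\Pi(\mu_1-\mu_c)\|$.*

*Proof.* For a classifier $\hat z$, average the inequality $Q_c(\hat z=c)\le Q_1(\hat z=c)+\mathrm{TV}(Q_1,Q_c)$ over $c$. For the second claim, two Gaussians with identity covariance and means at distance $d$ have total variation distance at most $d/\sqrt{2\pi}$. ∎
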